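# Structured Tyler's M-estimator With Fewer Samples Than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural constraints are imposed on Tyler's M-estimator to save samples. Yet for every connected graphical model, its likelihood is unbounded once the number of samples $m$ is below the dimension $n$. We prove that the convex-concave procedure nevertheless succeeds far below the dimension. For any convex constraint with $d\ge n$ parameters on the inverse shape matrix, order $(\sqrt d+d^2/n^2)\log^3 n$ samples suffice. After a simple initialization, every iterate has Kullback–Leibler error $O(d/m)$, and so does a local maximizer of the likelihood. No assumption is made on tails, conditioning, chordality, or geodesic convexity. The sample size is optimal up to logarithms for $d\le n^{4/3}$, and it becomes polylogarithmic for well-conditioned models of bounded degree. The main step shows that in any linear model, overfitting a single sample costs a divergence of order $n^2/d$, up to logarithms.

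## 1 INTRODUCTION

Heavy-tailed data are often modeled by an elliptical distribution, whose dependence structure is described by a *shape matrix* $\Sigma^\star$. Tyler's M-estimator (Tyler, 1987) recovers this matrix with an accuracy that does not depend on the tails, but it needs more samples than dimensions. A standard remedy is to require $Y^\star=(\Sigma^\star)^{-1}$ to lie in a known convex cone $\mathcal K\subseteq\mathbf S^n_{++}$, such as the matrices with a given sparsity pattern. Given samples $x_1,\dots,x_m\in\mathbf R^n$, one then considers

$$\text{minimize }\ F(Y)=-\log\det Y+\frac nm\sum_{i=1}^m\log(x_i^TYx_i)\quad\text{subject to }Y\in\mathcal K.\tag{1}$$

Cederberg (2026) identified Tyler's fixed-point iteration with the convex-concave procedure (CCP), derived a global rate in the unconstrained case, and proposed CCP for structured problems. For (1), it reads

$$Y_{k+1}=\operatorname*{argmin}_{Y\in\mathcal K}\{-\log\det Y+\mathbf{Tr}(S_kY)\},\qquad S_k=\frac nm\sum_{i=1}^m\frac{x_ix_i^T}{x_i^TY_kx_i}.\tag{2}$$

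The regime $m<n$, which motivates the constraint, is the hardest one to analyze. Geodesic convexity is lost, and $F$ is typically unbounded below. A sample that is fitted too well receives a larger weight in (2), so it is fitted better still, and the iteration can collapse onto it.

In this paper, we show that a properly started iteration avoids this collapse under every convex constraint. If $\mathcal K$ has $d$ parameters, then (2) attains the Gaussian error rate $d/m$ as soon as $m$ exceeds a Gaussian burn-in size plus order $(d/n)^2\log^3n$. We also show that the burn-in size is never more than about $\sqrt d\log^3n$. For instance, order $\sqrt n\log^3n$ samples suffice for every graph with $O(n)$ edges and every elliptical distribution in its model.

### 1.1 Related work and outline

**Tyler's M-estimator.** Without constraints, Franks and Moitra (2020) and Lau and Ramachandran (2025) obtained Gaussian error rates and linear convergence, the latter for $m\ge Cn$. Smaller samples have been handled by shrinkage and thresholding (Goes et al., 2020), and under group symmetry, which is a geodesically convex constraint (Soloveychik et al., 2016).

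**Structural constraints.** Soloveychik and Wiesel (2014) relax convex constraints on the shape matrix, and Sun et al. (2016) treat them by majorization-minimization. Yi and Tyler (2026) prove convergence of reweighting under geodesically convex constraints. Zhang et al. (2013) find a convex formulation for chordal patterns, for a class of losses that excludes Tyler's.

Two works are closest to ours. Wald et al. (2019) show that, in the infinite-sample limit, the stationary points of linearly structured elliptical losses are globally optimal. Vogel and Tyler (2014) develop fixed-dimensional asymptotics for graphical M-estimators. They leave existence and finite-sample behavior open, and expect the Gaussian existence theory for general graphs to carry over. For Tyler's loss, we show that this fails for global minimizers and prove a quantitative version for local ones. We know of no earlier guarantee for (1) or (2) with a general graph and $m<n$.

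**Techniques.** Our change of density is modeled on those of Lewis (1978) and Forster (2002). Bounding a matrix chaos by two applications of the matrix Khintchine inequality goes back to Haagerup and Pisier (1993).

**Outline.** §2 sets up the problem. §3 contains the two geometric results, and §4 applies them to CCP. We conclude in §5. Three technical lemmas are proved in the appendices.

## 2 BACKGROUND AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants, and $n\ge3$.

### 2.1 The structured estimator

**Model.** The samples are $x_i=r_iz_i$, where the $z_i\sim\mathcal N(0,\Sigma^\star)$ are independent and the $r_i$ are arbitrary nonzero random scalars. This covers every centered elliptical distribution with no atom at the origin.

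The convex cone $\mathcal K$ is closed relative to $\mathbf S^n_{++}$ and contains $Y^\star$. Its span $\mathcal L$ has dimension at most $d$, where $n\le d\le n^2$. We measure error by the symmetrized Kullback–Leibler divergence

$$J(Y,Z)=\mathbf{Tr}(Y^{-1}Z+Z^{-1}Y)-2n=\|Y^{-1/2}(Y-Z)Z^{-1/2}\|_F^2.$$

Our benchmark is the *oracle* $Y_{\rm G}$, the Gaussian maximum likelihood estimator over $\mathcal K$ computed from the unobserved $z_i$.

A point $Y\in\mathcal K$ is *stationary* if $\langle\nabla F(Y),Z-Y\rangle\ge0$ for all $Z\in\mathcal K$. Equivalently, it is a fixed point of (2).

**Two obstructions.** The following observations limit what any theorem can say.

**Proposition 1.** *Let $\mathcal K$ consist of the positive definite matrices whose off-diagonal support lies in a given graph.*

*(a) If the graph is connected and $m<n$, then $\inf_{\mathcal K}F=-\infty$ almost surely.*

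*(b) If the graph has a clique with more than $m$ vertices, then $F$ has no stationary point.*

*Proof.* (a) Let $L$ be the graph Laplacian and $D=\mathbf{diag}(x_1)$, which is invertible almost surely. The kernel of $D^{-1}LD^{-1}$ is spanned by $x_1$. Hence $F(D^{-1}LD^{-1}+\lambda I)\le(n/m-1)\log\lambda+O(1)$ as $\lambda\downarrow0$.

(b) Some $a\ne0$ supported on the clique is orthogonal to all samples. At every $Y$, the derivative of $F$ in the feasible direction $aa^T$ is $-a^TY^{-1}a<0$. □

By (a), we must look for local minimizers. By (b), applied to a clique on $\lfloor\sqrt d\rfloor$ vertices, a result covering all models with $O(d)$ parameters needs order $\sqrt d$ samples.

### 2.2 Normalization

Iteration (2) does not depend on the $r_i$. It commutes with linear changes of coordinates, and these preserve $J$. In all proofs we therefore take $Y^\star=I$ and $x_i=g_i\sim\mathcal N(0,I)$. For $t\ge1$, define

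$$\mathcal K_t=\{Y\in\mathcal K\mid J(Y,I)\le t\},\qquad\mathcal H_t=\{Y-I\mid Y\in\mathcal K_t\}\subseteq\mathcal L.$$

Both sets are compact and convex. Split $H\in\mathcal H_t$ as $H_1+H_2$, where $H_2$ is the positive part of $H-I$. Since $J(Y,I)=\sum_j(\lambda_j-1)^2/\lambda_j$ in terms of the eigenvalues of $Y$,

$$\|H_1\|\le1,\qquad\|H_1\|_F^2\le2t,\qquad H_2\succeq0,\qquad\mathbf{Tr}\,H_2\le t.\tag{3}$$

In particular $\|H\|_F\le3t$, and for any matrix $N$,

$$|\langle N,H\rangle|\le\sqrt{2t}\,\|N\|_F+t\|N\|.\tag{4}$$

For a square matrix $B$ and a set $\mathcal B$ of such matrices, let

$$\Delta_i(B)=g_i^TBg_i-\mathbf{Tr}\,B,\qquad\psi_k(\mathcal B)=\mathbf E\sup_{B\in\mathcal B}\Big|\sum_{i=1}^k\Delta_i(B)\Big|.$$

By Jensen's inequality, $\psi_k$ is nondecreasing in $k$. We call a positive integer $\omega$ a *burn-in size* if

$$\psi_k(\mathcal H_t)\le C_0\sqrt k\,\big(\sqrt{dt}+t\sqrt\omega\big)\quad\text{for all }\omega\le k\le d,\ 1\le t\le n.\tag{5}$$

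Here $C_0\ge1$ is an absolute constant, taken large enough for the proof of Theorem 2. This condition concerns the Gaussian model only. It is the localized noise bound under which $Y_{\rm G}$ has error $O(d/m)$ once $m\ge C\omega$.

### 2.3 Gaussian chaos

Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $Z=\sup_A|\xi^TA\xi-\mathbf{Tr}\,A|$ over a bounded set of matrices. We use the following known facts, with $x\ge1$.

**(F1)** $\mathbf EZ\le2\,\mathbf E\sup_A|\xi^TA\xi'|$. Moreover, $Z\lesssim x\,\mathbf EZ$ with probability at least $1-2e^{-x}$ (Ledoux and Talagrand, 1991, §3.2).

**(F2)** If the matrices are symmetric, then with probability at least $1-2e^{-x}$,
$$Z\le\mathbf EZ+C\big(\sqrt x\,\mathbf E\sup_A\|A\xi\|+x\sup_A\|A\|\big)$$
(Adamczak, 2015). For a single matrix, $Z\lesssim\sqrt x\|A\|_F+x\|A\|$ with the same probability.

**(F3)** A centered Gaussian $p\times q$ matrix $G$ satisfies $\mathbf E\|G\|^2\lesssim\log(p+q)\,(\|\mathbf EGG^T\|+\|\mathbf EG^TG\|)$ (Tropp, 2015, Theorem 4.1.1).

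**(F4)** A sum $V$ of independent positive semidefinite $p\times p$ matrices of norm at most $b$ satisfies $\|V\|\lesssim\|\mathbf EV\|+b(x+\log p)$ with probability at least $1-e^{-x}$ (Tropp, 2015, Theorem 5.1.1).

**(F5)** If $0\preceq U\preceq I$, then $\mathbf E\|\sum_{i\le k}U(g_ig_i^T-I)U\|\lesssim\sqrt{k\,\mathbf{Tr}\,U^2}+\mathbf{Tr}\,U^2$ (Koltchinskii and Lounici, 2017).

## 3 THE COST OF OVERFITTING

We want to show that no matrix of the model near $I$ makes $g^TYg$ much smaller than $n$. Counting parameters cannot prove this. The matrices $I-uu^T/2$ with $\|u\|=1$ have fewer than $n$ parameters and divergence $1/2$ from $I$, yet one of them halves $\|g\|^2$ for any given $g$. The argument must use the linearity of $\mathcal L$.

Call matrices $A_1,A_2,\dots$ a *Bessel family* if their Gram matrix $(\langle A_a,A_b\rangle)$ is $\preceq I$. Our first lemma controls the projection of a Wishart-type matrix onto such a family.

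**Lemma 1.** *Let $(A_a)$ be a Bessel family of at most $d$ matrices in $\mathbf S^n$ with $\sum_aA_a^2\preceq vI$. Let $M$ be a centered Gaussian $n\times p$ matrix, $p\le n^2$, with $\mathbf E\langle M,Z\rangle^2\le\gamma\|Z\|_F^2$ for all $Z$. Put $R=\mathbf EMM^T$ and $N=\sum_a\langle MM^T-R,A_a\rangle A_a$. Then*

$$\mathbf E\|N\|_F^2\le2\gamma\min\{d\|R\|,\ v\,\mathbf{Tr}\,R\},\qquad\mathbf E\|N\|\lesssim\sqrt{\gamma v(\|R\|+\gamma v)}\,\log n.$$

For the standard basis of a graphical model, $\sum_aA_a^2$ is diagonal with entries $1+\text{degree}/2$. Thus $v$ plays the role of a maximum degree. After normalization by an ill-conditioned $\Sigma^\star$, it can be large even when the graph has small degrees. The next lemma removes the directions of large degree with a damping matrix $W$. It is essential that damping on *one side* is enough.

**Lemma 2.** *For every $v\ge1$ there is a deterministic $0\prec W\preceq I$ with $\mathbf{Tr}(I-W)\le6d\log n/v$ such that, for all $1\le k\le d$ and $1\le t\le n$,*

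$$\psi_k(W\mathcal H_t)+\psi_k(W\mathcal H_tW)\lesssim\sqrt{dtk}+t\sqrt{v(k+v)}\,\log n.$$

Both lemmas are proved in Appendix A. We apply Lemma 2 twice, first with $v$ near the average degree and then with $v$ near $\sqrt d$.

**Theorem 1.** *Suppose $1\le t\le cn^2/(d\log^3n)$, and let $g\sim\mathcal N(0,I)$. With probability at least $1-Cn^{-4}$, every $Y\in\mathcal K_t$ satisfies $g^TYg\ge0.9n$.*

*Proof.* Take $v=6000(d/n)\log n$, so that $\mathbf{Tr}(I-W)\le n/1000$. By (F2), $g^TWg\ge0.99n$ and $\|Wg\|^2\le1.01n$ with probability at least $1-Cn^{-4}$.

By Lemma 2 with $k=1$, (F1), and (4), with probability at least $1-Cn^{-4}$ every $H\in\mathcal H_t$ satisfies

$$|g^TWHg|+|g^TWHWg|\lesssim\sqrt{nt}+t+\big(\sqrt{dt}+tv\log n\big)\log n.$$

For small $c$, the left side is therefore at most $0.01n$. The Cauchy–Schwarz inequality for $Y=I+H$ gives

$$g^TYg\ \ge\ \frac{(g^TWYg)^2}{g^TWYWg}\ \ge\ \frac{(0.98n)^2}{1.02n}\ \ge\ 0.9n.\qquad\square$$

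**Theorem 2.** *(a) For every $\mathcal K$ and $Y^\star$, the integer $\lceil\sqrt d\log^3n\rceil$ is a burn-in size.*

*(b) Suppose that, in the original coordinates, $\mathcal K$ lies in the span of at most $d$ orthonormal symmetric matrices $B_a$ with $\sum_aB_a^2\preceq v_0I$, where $v_0\ge1$. If $\Sigma^\star$ has condition number $\kappa$, then $\lceil\kappa^2v_0\log^2n\rceil$ is a burn-in size.*

*Proof.* (a) Take $v=\sqrt d\log n$ and $U=I-W$, so that $\mathbf{Tr}\,U^2\le6\sqrt d$. We have

$$\Delta_i(H)=2\Delta_i(WH)-\Delta_i(WHW)+\Delta_i(UHU).$$

For $k\ge v\log^2n$, Lemma 2 bounds the first two terms as required in (5). The third sums to $\langle N,H\rangle$, where $N=\sum_{i\le k}U(g_ig_i^T-I)U$. Here $\mathbf E\|N\|_F^2\le3k(\mathbf{Tr}\,U^2)^2\lesssim kd$, and $\mathbf E\|N\|\lesssim\sqrt k\,d^{1/4}$ by (F5). Now apply (4).

(b) The matrices $(\Sigma^\star)^{1/2}B_a(\Sigma^\star)^{1/2}$ have Gram matrix $\succeq\lambda_{\min}(\Sigma^\star)^2I$, and their squares sum to at most $\lambda_{\max}(\Sigma^\star)^2v_0I$. Hence an orthonormal basis $(A_a)$ of their span satisfies $\sum_aA_a^2\preceq\kappa^2v_0I$. Apply Lemma 1 with $M=[g_1\cdots g_k]$, $\gamma=1$, and $R=kI$, followed by (4). □

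## 4 CONVERGENCE ANALYSIS

Throughout this section, $\omega$ is a burn-in size and

$$C_1\Big(\omega+\frac{d^2}{n^2}\log^3n\Big)\le m\le d,\tag{6}$$

where $C_1$ is a sufficiently large absolute constant. The upper bound is automatic when $m\le n$. We fix

$$t=(16C_0)^2\,\frac dm,\qquad\epsilon=\sqrt{\frac{\omega+(d/n)\log^3n}{m}}+n^{-1/5}.$$

Since $d\le n^2$, a large $C_1$ forces $n$ to be large. It therefore makes $\epsilon$ as small as we need, and it places $t$ in the range of Theorem 1.

### 4.1 Accuracy of the iterates

**Preliminaries.** For a matrix $Y\succeq0$, let $w(Y)\in\mathbf R^m$ have entries proportional to $1/(z_i^TYz_i)$ and average one. For positive weights $w$ with average one, put $S_w=\frac1m\sum_iw_iz_iz_i^T$. Let $Y[w]$ minimize $-\log\det Y+\mathbf{Tr}(S_wY)$ over $\mathcal K$. Thus $Y_{\rm G}=Y[\mathbf 1]$.

Because $\mathcal K$ is a cone, (2) agrees with

$$Y_{k+1}=\mathcal T(Y_k),\qquad\mathcal T(Y)=Y[w(Y)],$$

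up to a positive factor in each iterate. The shape matrix is identifiable only up to such a factor, and we scale the iterates in this way from now on.

We call $Y_0$ *admissible* if $\|w(Y_0)-\mathbf 1\|_\infty\le c_0/\log n$, for a small absolute constant $c_0$. It may depend on the data and need not lie in $\mathcal K$. Proposition 2 below supplies such a matrix.

**Lemma 3.** *If $|\frac1m\sum_iw_i\Delta_i(H)|\le t/2$ for all $H\in\mathcal H_t$, then $Y[w]$ exists, is unique, and lies in $\mathcal K_{t/2}$. For two such weight vectors,*

$$J(Y[w],Y[w'])\le\frac1m\sum_i(w_i'-w_i)\,\Delta_i(Y[w]-Y[w']).\tag{7}$$

*Proof.* Let $Y$ minimize the subproblem over $\mathcal K_t$. Optimality in the direction of $I$ gives $\langle S_w-Y^{-1},I-Y\rangle\ge0$, that is,

$$J(Y,I)\le\langle I-S_w,Y-I\rangle\le t/2.$$

The constraint $J\le t$ is inactive, so by strict convexity $Y$ is the unique minimizer over $\mathcal K$. For (7), write the optimality condition of each solution in the direction of the other, and add the two. □

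The CCP weights depend on the data, so we need noise bounds that are uniform over weights. These are proved in Appendix B.

**Lemma 4.** *With probability at least $1-Cn^{-2}$, the following hold for all $H\in\mathcal H_t$ and $Y\in\mathcal K_t$:*

*(a) $|\frac1m\sum_i\Delta_i(H)|\le t/4$;*

*(b) $\frac1m\sum_i|\Delta_i(H)|\lesssim t\log n$;*

*(c) $|\frac1m\sum_i(w_i(Y)-1)\Delta_i(H)|\lesssim\epsilon t$.*

**Convergence result.** We can now state the main theorem.

**Theorem 3.** *Assume (6). With probability at least $1-Cn^{-2}$, the following hold for every admissible $Y_0$.*

*(a) The oracle exists, every subproblem in (2) has a unique solution, and*

$$J(Y_k,Y^\star)\le C\,\frac dm\quad(k\ge1),\qquad J(Y_k,Y_{\rm G})\le C\epsilon\,\frac dm\quad(k\ge2).$$

*(b) The iterates stay in a compact subset of $\mathcal K$, and all their limit points are stationary.*

*(c) Problem (1) has a local minimizer $\hat Y$ that satisfies both bounds in (a).*

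*Proof.* Work on the event of Lemma 4. By Lemmas 3 and 4(a), $Y_{\rm G}\in\mathcal K_{t/2}$. For an admissible start, Lemma 4(a) and (b) give

$$\Big|\frac1m\sum_iw_i(Y_0)\Delta_i(H)\Big|\le t/4+Cc_0t\le t/2,$$

so $Y_1\in\mathcal K_{t/2}$. For any $Y\in\mathcal K_t$, Lemma 4(a) and (c) bound the corresponding sum by $t/4+C\epsilon t\le t/2$. Hence

$$\mathcal T(\mathcal K_t)\subseteq\mathcal K_{t/2}.$$

The matrix $\mathcal T(Y)-Y_{\rm G}$ is a difference of two elements of $\mathcal H_t$. So (7) and Lemma 4(c) give $J(\mathcal T(Y),Y_{\rm G})\lesssim\epsilon t$. This proves (a).

For (b), let $D(Z,Y)$ be the Bregman divergence of the convex function $-\frac nm\sum_i\log(g_i^TYg_i)$. The CCP inequality used by Cederberg (2026, proof of Theorem 1) also holds under constraints. Since $F$ is scale invariant, it reads

$$F(\mathcal T(Y))\le F(Z)+D(Z,Y)\qquad(Y\in\mathcal K_t,\ Z\in\mathcal K).$$

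Taking $Z=Y$ shows that $F(Y_k)$ is nonincreasing for $k\ge1$. A limit point $\bar Y$ therefore satisfies $F(\bar Y)\le F(Z)+D(Z,\bar Y)$ for all $Z\in\mathcal K$. The last term vanishes to second order at $\bar Y$, so $\bar Y$ is stationary.

For (c), let $Z$ minimize $F$ over $\mathcal K_t$, and put $\hat Y=\mathcal T(Z)$. Then $\hat Y$ also minimizes $F$ over $\mathcal K_t$. Since $J(\hat Y,I)\le t/2$, that set is a neighborhood of $\hat Y$ in $\mathcal K$. □

For a graph of maximum degree $D$, Theorem 2(b) applies with $v_0=1+D/2$. For Toeplitz matrices, the normalized basis element at lag $j$ has squared spectral norm at most $2/(n-j)$, so $v_0\lesssim\log n$. This gives the following sample sizes.

**Corollary 1.** *Theorem 3 applies when $m\le d$ is at least a large constant times the quantity in the last column.*

| Constraint on $Y$ | Assumption on $\Sigma^\star$ | Sample size |
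|---|---|---|
| Any convex cone with $d$ parameters | none | $(\sqrt d+d^2/n^2)\log^3n$ |
| Any graph with $O(n)$ edges, or Toeplitz | none | $\sqrt n\log^3n$ |
| Any graph of maximum degree $D\ge1$ | condition number $\kappa$ | $\kappa^2D\log^2n+D^2\log^3n$ |
| Toeplitz | condition number $\kappa$ | $\kappa^2\log^3n$ |

Each row allows further convex conic constraints satisfied by $Y^\star$, such as signs or ties between entries. For $d\le n^{4/3}$, the first row has order $\sqrt d\log^3n$, which matches Proposition 1(b) up to the logarithm. If $m$ exceeds the listed size by a growing factor, then $\epsilon\to0$, and the divergence from the Gaussian oracle is $o(d/m)$.

**Initialization.** The usual start $Y_0=I$ is admissible under a mild condition, and a small pilot estimate removes that condition.

**Proposition 2.** *Each of the following is admissible with probability at least $1-Cn^{-2}$:*

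*(a) any deterministic nonzero $Y_0\succeq0$ with $\mathbf{Tr}(Y_0\Sigma^\star)\ge C\lambda_{\max}(Y_0\Sigma^\star)\log^3n$;*

*(b) the inverse of the unconstrained Tyler estimator of the first $p=\lceil C\log^3n\rceil$ coordinates, padded with zeros, provided $m\ge C'\log^5n$ for a large absolute constant $C'$.*

*Proof.* (a) By (F2) and a union bound, all $z_i^TY_0z_i$ are within relative error $c_0/(10\log n)$ of $\mathbf{Tr}(Y_0\Sigma^\star)$.

(b) In dimension $p$, with $m\ge Cp/\delta^2$ samples, Tyler's estimator has relative spectral error at most $\delta$ up to scale, with probability at least $1-e^{-c\delta^2m}$ (Lau and Ramachandran, 2025, Theorem 1.1). Take $\delta=c_0/(10\log n)$, and apply the estimate from (a) to the padded inverse of the true marginal shape matrix. □

### 4.2 Linear convergence

With more samples, the local minimizer is unique in $\mathcal K_t$ and CCP reaches it at a linear rate.

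**Theorem 4.** *Assume (6) and $\rho:=C_2(d\log n/m)^3/n<1$, where $C_2$ is a large absolute constant. With probability at least $1-Cn^{-2}$, every stationary point in $\mathcal K_t$ is a multiple of $\hat Y$. With $\hat Y$ suitably scaled, every admissible start gives*

$$\|(\Sigma^\star)^{1/2}(Y_k-\hat Y)(\Sigma^\star)^{1/2}\|_F\le6t\rho^{k-1},\qquad k\ge1.$$

For $d=O(n)$, order $n^{2/3}\log n$ samples are enough, whatever $\Sigma^\star$ is.

*Proof.* The projections of $g_ig_i^T-I$ onto $\mathcal L$ have covariance twice the identity. By (F1), their Frobenius norms are all $\lesssim\sqrt d\log n$ with probability at least $1-Cn^{-2}$. Truncating at this level and applying (F4) gives

$$\frac1m\sum_i\Delta_i(B)^2\le\sigma^2\|B\|_F^2\quad\text{for all }B\in\mathcal L,\qquad\sigma^2\lesssim t\log^3n.\tag{8}$$

Let $Y,Z\in\mathcal K_t$. By (4), their traces lie in $[0.9n,1.1n]$. Since $t^3\le n$, their Frobenius norms are $\lesssim\sqrt n$. Hence the traceless matrix $B=Y/\mathbf{Tr}\,Y-Z/\mathbf{Tr}\,Z$ satisfies $\|B\|_F\lesssim\|Y-Z\|_F/n$.

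The numbers $q_i(Y)=g_i^TYg_i/\mathbf{Tr}\,Y$ satisfy $q_i(Y)-q_i(Z)=\Delta_i(B)$. By (11) in Appendix B, they are at least $0.8$ and their reciprocals average at least $1/2$. On such vectors, the map $q\mapsto w$ is Lipschitz with an absolute constant. Thus (8) gives

$$\Big(\frac1m\sum_i\big(w_i(Y)-w_i(Z)\big)^2\Big)^{1/2}\lesssim\frac\sigma n\|Y-Z\|_F.$$

Elements of $\mathcal K_t$ have spectral norm at most $3t$. Combining this with (7) and (8),

$$\frac{\|\mathcal T(Y)-\mathcal T(Z)\|_F^2}{9t^2}\le J(\mathcal T(Y),\mathcal T(Z))\lesssim\frac{\sigma^2}n\|Y-Z\|_F\,\|\mathcal T(Y)-\mathcal T(Z)\|_F.$$

So $\mathcal T$ is a $\rho$-contraction of $\mathcal K_t$, a set of diameter at most $6t$. If $Y\in\mathcal K_t$ is stationary, then $\mathcal T(Y)$ is a multiple of $Y$. Since $\mathcal T$ is scale invariant, that multiple is its unique fixed point. □

## 5 CONCLUSIONS

Below the dimension, the graphical Tyler estimator does not exist as a global optimum on any connected graph. We have shown that under any convex constraint on the inverse shape matrix, an accurate local optimum exists and CCP maintains the Gaussian error rate. For sparse models, the additional sample requirement is polylogarithmic.

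Several questions remain. We do not know whether the term $d^2/n^2$ is necessary, and it exceeds $n$ when $d>n^{3/2}$. Outside the range of Theorem 4, we do not claim that the accurate stationary point is unique. Constraints on the shape matrix itself, including factor models, are not covered, and the example at the start of §3 shows that Theorem 1 fails for the latter.

## A OMITTED PROOFS - THE COST OF OVERFITTING

A Bessel family satisfies $\|\sum_ac_aA_a\|_F\le\|c\|$ and $\sum_a\langle Z,A_a\rangle^2\le\|Z\|_F^2$. For any matrices $A_a$ and any $\Gamma\succeq0$, we also have

$$\sum_{a,b}\Gamma_{ab}A_aA_b^T\preceq\|\Gamma\|\sum_aA_aA_a^T.\tag{9}$$

### A.1 Proof of Lemma 1

Write $\mathrm{vec}\,M=T\xi$, with $\xi$ standard Gaussian in $\mathbf R^{np}$ and $\|T\|^2\le\gamma$. For symmetric $Z$, let $Q(Z)=T^T(I_p\otimes Z)T$. Then

$$\langle MM^T-R,Z\rangle=\xi^TQ(Z)\xi-\mathbf{Tr}\,Q(Z),$$

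and

$$\|Q(Z)\|_F^2\le\gamma\|(I_p\otimes Z)T\|_F^2=\gamma\,\mathbf{Tr}(Z^2R).$$

Put $Q_a=Q(A_a)$. The Gram matrix of $(Q_a)$ is then $\preceq\gamma\|R\|I$. Moreover,

$$\sum_a\|Q_a\|_F^2\le\gamma\min\{d\|R\|,\ v\,\mathbf{Tr}\,R\},\qquad\sum_aQ_a^2\preceq\gamma^2vI.$$

The Frobenius bound follows because $\xi^TQ_a\xi$ has variance $2\|Q_a\|_F^2$.

By (F1), $\mathbf E\|N\|\le2\,\mathbf E\|\sum_a(\xi'^TQ_a\xi)A_a\|$. Given $\xi$, the coefficients are Gaussian with covariance $G^TG$, where $G$ has columns $Q_a\xi$. By (9) and (F3), the conditional expectation is $\lesssim\sqrt{v\log n}\,\|G\|$.

Finally, $\mathbf EGG^T=\sum_aQ_a^2$, and $\mathbf EG^TG$ is the Gram matrix of $(Q_a)$. A second use of (F3) gives $\mathbf E\|G\|^2\lesssim\gamma(\|R\|+\gamma v)\log n$. □

### A.2 Proof of Lemma 2

**Step 1: Construction of $W$.** Let $(B_a)$ be an orthonormal basis of $\mathcal L$. For $0\prec X\preceq I$, let $G_1(X)$ and $G_2(X)$ be the Gram matrices with entries $\mathbf{Tr}(B_aXB_b)$ and $\mathbf{Tr}(XB_aXB_b)$. Minimize

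$$\Phi(X)=\log\det(I+n^2G_1(X))+\log\det(I+n^2G_2(X))-v\log\det X.$$

The first two terms are nonnegative, so a minimizer $X$ exists. Set $W=X^{1/2}$. Comparing with $\Phi(I)\le2d\log(1+n^2)$ gives

$$\mathbf{Tr}(I-W)\le\mathbf{Tr}(I-X)\le-\log\det X\le6d\log n/v.$$

At the minimizer, define two Bessel families:

$$D_a=\sum_b\big[(G_1+n^{-2}I)^{-1/2}\big]_{ab}\,WB_b,\qquad A_a=\sum_b\big[(G_2+n^{-2}I)^{-1/2}\big]_{ab}\,WB_bW.$$

For $Z\succeq0$, the matrix $W(I-\tau Z)W$ is feasible for small $\tau\ge0$. The derivative of $\Phi$ along this path at $\tau=0$ is

$$v\,\mathbf{Tr}\,Z-\Big\langle Z,\ \sum_aD_aD_a^T+2\sum_aA_a^2\Big\rangle.$$

It must be nonnegative. Therefore $\sum_aD_aD_a^T\preceq vI$ and $\sum_aA_a^2\preceq vI$.

Let $P_1Z=\sum_a\langle Z,D_a\rangle D_a$ and $P_2Z=\sum_a\langle Z,A_a\rangle A_a$. If $T$ denotes the map $H\mapsto WH$ on $\mathcal L$, then $P_1=T(T^*T+n^{-2})^{-1}T^*$. Hence $T-P_1T=n^{-2}T(T^*T+n^{-2})^{-1}$, which has norm at most $1/n$. The same reasoning applies to $P_2$. For $H\in\mathcal H_t$, this gives

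$$\|WH-P_1(WH)\|_F\le3t/n,\qquad\|WHW-P_2(WHW)\|_F\le3t/n.\tag{10}$$

**Step 2: Two-sided damping.** Let $\Xi=\sum_{i\le k}(g_ig_i^T-I)$, so that $\mathbf E\|\Xi\|_F\lesssim n\sqrt k$. By (10), replacing $\Xi$ with $P_2\Xi$ in $\langle\Xi,WHW\rangle$ changes the expected supremum by $O(t\sqrt k)$.

Lemma 1 with $M=[g_1\cdots g_k]$ gives $\mathbf E\|P_2\Xi\|_F^2\le2dk$ and $\mathbf E\|P_2\Xi\|\lesssim\sqrt{v(k+v)}\log n$. Since $\|W\|\le1$, inequality (4) yields the bound on $\psi_k(W\mathcal H_tW)$.

**Step 3: One-sided damping.** By (F1), it suffices to bound $\mathbf E\sup_H|\langle\Xi',WH\rangle|$, where $\Xi'=\sum_{i\le k}g_ig_i'^T$ and the $g_i'$ are independent copies. As in Step 2, we may replace $\Xi'$ with

$$M=P_1\Xi'=\sum_a\Big(\sum_{i\le k}g_i^TD_ag_i'\Big)D_a$$

at a cost of $O(t\sqrt k)$.

Given the $g_i'$, the coefficients are Gaussian with covariance $G^TG$, where column $a$ of $G$ stacks $D_ag_1',\dots,D_ag_k'$. We have $\mathbf EG^TG\preceq kI$ and $\mathbf EGG^T=I_k\otimes\sum_aD_aD_a^T\preceq vI$. Put $\gamma=\|G\|^2$, so that $\mathbf E\gamma\lesssim(k+v)\log n$ by (F3).

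Write $\mathbf E'$ for expectation given the $g_i'$. Conditionally, $M$ satisfies the hypothesis of Lemma 1 with this $\gamma$. The matrix $R=\mathbf E'MM^T$ obeys $\|R\|\le\gamma v$ by (9), and

$$\mathbf E\,\mathbf{Tr}\,R=\mathbf E\|M\|_F^2\le\mathbf E\|G\|_F^2\le dk.$$

The spectral norm of $M$ can be large, so (4) is of no use here. Instead we use $H_2\succeq0$. By Cauchy–Schwarz and (3),

$$|\langle M,WH\rangle|\le\sqrt{2t}\,\|M\|_F+\sqrt t\,\langle MM^T,WH_2W\rangle^{1/2}.$$

The last term is damped on both sides. Let $N=P_2(MM^T-R)$. Using $H_2\preceq I+H$, then (3), (4), (10), and $t\le n$,

$$\begin{aligned}\langle MM^T,WH_2W\rangle&\le\|M\|_F^2+\langle R,WHW\rangle+\langle MM^T-R,WHW\rangle\\&\lesssim\|M\|_F^2+\mathbf{Tr}\,R+t\|R\|+\sqrt t\,\|N\|_F+t\|N\|.\end{aligned}$$

The final expression does not depend on $H$. By Lemma 1,

$$\sqrt t\,\mathbf E'\|N\|_F\le\sqrt{2t\gamma v\,\mathbf{Tr}\,R}\le\mathbf{Tr}\,R+t\gamma v,\qquad\mathbf E'\|N\|\lesssim\gamma v\log n.$$

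Taking the remaining expectation gives

$$\mathbf E\sup_H\,\langle MM^T,WH_2W\rangle\lesssim dk+tv(k+v)\log^2n.$$

Jensen's inequality now yields $\mathbf E\sup_H|\langle M,WH\rangle|\lesssim\sqrt{dtk}+t\sqrt{v(k+v)}\log n$. □

## B OMITTED PROOFS - CONVERGENCE ANALYSIS

We prove Lemma 4. Suprema are over $H\in\mathcal H_t$, and sums are over $i\le m$. "With high probability" means with probability at least $1-Cn^{-2}$. Recall that $m,n\le d\le mt$. Put

$$Z=\sup\Big|\sum_i\Delta_i(H)\Big|,\qquad Z_1=\sup\sum_i|\Delta_i(H_1)|.$$

By (5), (6), and the choice of $t$, we have $\mathbf EZ\le mt/8$.

**Step 1: The bounded part.** The set $\mathcal H_t$ has a Frobenius $n^{-2}$-net of size $e^{Cd\log n}$. The map $H\mapsto H_1$ applies a 1-Lipschitz function to the eigenvalues, so it is 1-Lipschitz in the Frobenius norm. Passing to the net therefore changes $Z_1$ by at most $n^{-2}\sum_i(\|g_i\|^2+n)$.

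For a fixed net point and fixed signs $s_i$, (F2) and (3) give $\sum_is_i\Delta_i(H_1)\lesssim\sqrt{mtx}+x$ with probability at least $1-2e^{-x}$. Take $x=Cd\log n+u$ with $u\ge0$, and a union bound over the net and the $2^m$ sign vectors. This shows that $Z_1\lesssim mt\log n$, both in expectation and with high probability.

**Step 2: Parts (a) and (b).** Since $H_2=H-H_1$,

$$\sum_ig_i^TH_2g_i\le Z+Z_1+mt.$$

Together with (3), this gives

$$\sum_i\|Hg_i\|^2\le4t\Big\|\sum_ig_ig_i^T\Big\|+2t(Z+Z_1+mt).$$

As $\mathbf E\|\sum_ig_ig_i^T\|\lesssim m+n$, we obtain $\mathbf E\sup\sum_i\|Hg_i\|^2\lesssim mt^2\log n$.

For fixed $s\in[-1,1]^m$, apply (F2) to the block diagonal matrices with blocks $s_iH$. With probability at least $1-2e^{-x}$, the variable $Z_s=\sup|\sum_is_i\Delta_i(H)|$ satisfies

$$Z_s\le\mathbf EZ_s+Ct\big(\sqrt{mx\log n}+x\big).$$

Taking $s=\mathbf 1$ and $x=2\log n$ proves (a), because $m\ge C_1\log^3n$. Part (b) follows from $\sum_i|\Delta_i(H)|\le Z+2Z_1+2mt$.

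**Step 3: The weights.** Let $Y\in\mathcal K_t$ and $q_i=g_i^TYg_i/\mathbf{Tr}\,Y$. Then $0.9n\le\mathbf{Tr}\,Y\le1.1n$ by (4), and

$$(q_i-1)\,\mathbf{Tr}\,Y=\|g_i\|^2-n+\Delta_i(Y-I).$$

Apply Theorem 1 to each of the $m\le n^2$ samples, apply (F2) to each $\|g_i\|^2$, and use part (b). With high probability, for all $Y\in\mathcal K_t$,

$$\min_iq_i\ge0.8,\qquad\frac1m\sum_i|q_i-1|\le\eta:=C\Big(\frac{t\log n}n+\sqrt{\frac{\log n}n}\Big).\tag{11}$$

Note that $\sqrt\eta\,\log n\lesssim\epsilon$ and $\eta m\ge1$. Since $w(Y)$ is the normalization of $(1/q_i)$, it follows that

$$\|w(Y)-\mathbf 1\|_\infty\le1,\qquad\|w(Y)-\mathbf 1\|_1\le\ell:=\lceil3\eta m\rceil.$$

**Step 4: Part (c).** By Step 3, $w(Y)-\mathbf 1$ is a convex combination of vectors $s\in\{-1,0,1\}^m$ with $\ell$ nonzero entries. There are at most $(2m)^\ell$ such vectors. Separating the positive and negative entries and using (5),

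$$\mathbf EZ_s\le2\psi_{\max\{\ell,\omega\}}(\mathcal H_t)\lesssim t\sqrt{m(\ell+\omega)}.$$

Apply the deviation bound of Step 2 with $x=\ell\log(2m)+2\log n$, and take a union bound. With high probability,

$$\frac1m\max_sZ_s\lesssim t\Big(\sqrt{\omega/m}+\sqrt\eta\,\log n\Big)\lesssim\epsilon t.$$

Since $Z_s$ is convex in $s$, this proves (c). □
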